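\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[numbers,sort]{natbib}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\let\hat\widehat
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Optimal Aggregation of Counterfactual Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $K$ candidate models for a counterfactual density, how well can confounded data be used to choose among them or combine them? We determine the minimax rates of model selection, convex and linear aggregation, up to constants, when the propensity score is $\alpha$-smooth and the conditional outcome density is $\beta$-smooth in the covariates. The results cover all $\alpha,\beta>0$ and allow exponentially many candidates. The outcome space is general, the covariate density is smooth but unknown, and no candidate needs to be correct. The rates are not symmetric in $\alpha$ and $\beta$. In the low-smoothness regime with $\alpha\le\beta$, the risk grows with $K$ from the start. With $\alpha>\beta$, there is a $c>0$ such that $\exp(n^c)$ counterfactual means can be estimated simultaneously at the minimax rate for a single one, and selecting among that many models is no harder than selecting between two. Our estimator learns which candidates have nearly the same confounding bias and corrects them together. As consequences we find exactly when the classical $K/n$ rate of linear aggregation is attainable, a question raised by Kennedy, Balakrishnan and Wasserman, and we obtain an entropy formula for minimax rates in general counterfactual density models, including shape-constrained ones.
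\end{abstract}

\section{Introduction}

A counterfactual density shows features of a treatment effect that a mean cannot, such as skewness or multiple modes. In practice there is rarely one obvious model for it. An analyst may fit series, mixtures and generative models, each with many tuning parameters, and must then pick one fit or combine several. Ordinarily this is done by scoring the fits on held-out outcomes. Here no sample from the target distribution is available, so every score has to be adjusted for confounding.

Without confounding, the cost of this step is described by the theory of aggregation \citep{nem,tsy03,rt}. With $K$ candidates, matching the best one costs $(\log K)/n$ in squared error. Matching the best linear combination costs $K/n$, and matching the best convex combination costs $\sqrt{(\log K)/n}$ when $K$ is large. Aggregation is also a standard route from metric entropy to minimax rates \citep{yb}.

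Less is known in the counterfactual case. Cross-validation with nuisance functions goes back to van der Laan and Dudoit \citep{vdl}. Kennedy, Balakrishnan and Wasserman \citep{kbw} formulated model selection, convex and linear aggregation for counterfactual densities, and proposed doubly robust procedures. They conjectured that their linear aggregate attains the rate $K/n$ under $n^{-1/4}$-type nuisance conditions, and possibly under weaker ones when $K$ grows. Later work has given oracle inequalities for orthogonal losses \citep{fs,ls}, as well as rates for series, log-concave and generative estimators of counterfactual distributions \citep{lc,hwd,lf}. These guarantees add a product of nuisance errors to the classical rate. They establish optimality when that product is negligible, but do not say what is possible under smoothness assumptions when it is not.

For a single counterfactual mean, that question was answered by Robins and coauthors using higher-order influence functions \citep{r08,r09,r17}. Corresponding results are now available for conditional average effects, both pointwise and globally \citep{kbrw,ln}. In each case, with a sufficiently regular covariate density, the smoothness $\alpha$ of the propensity score and the smoothness $\beta$ of the outcome model enter the principal rate only through $s=\alpha+\beta$.

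We show that all three counterfactual aggregation problems are governed by the function
\begin{equation}\label{eq:rate}
r_n(k)=\frac kn+\Big(\frac1{n^2}\Big)^{\frac{2s}{d+2s}}+\Big(\frac k{n^2}\Big)^{\frac{2s}{D}},
\qquad D=d+2\beta+2\min(\alpha,\beta),
\end{equation}
where $d$ is the covariate dimension and $k$ measures the complexity of the problem. The first term is the classical one, and the second is the low-smoothness squared error for one mean. To our knowledge the third is new. When $\alpha>\beta$ it has $D<d+2s$, and $r_n(k)$ can be polynomially smaller than any bound obtained by estimating each score optimally and taking a union bound. The reason is that all the scores are confounded through the same propensity score. Their biases therefore have a low-complexity structure, which can be learned from the outcomes.

The rest of the paper proceeds as follows. Section \ref{sec:setup} gives the model and Section \ref{sec:target} the targets. Section \ref{sec:theory} states the minimax rates for many means, for aggregation, and for general density models. Section \ref{sec:est} constructs the estimators, including a version that does not need to know $\alpha$ and $\beta$. Section \ref{sec:ill} works through examples. Proofs are in the Appendix.

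\section{Setup}\label{sec:setup}

We observe $n$ independent copies of $Z=(X,A,Y)\sim\Pb$, with covariates $X\in[0,1]^d$ and treatment $A\in\{0,1\}$. The outcome $Y$ takes values in any space equipped with a known nonatomic probability measure $\nu$. Let $f$ be the density of $X$, let $\pi(x)=\Pb(A=1\mid X=x)$, and put $f_1=\pi f$. Let $\eta(y\mid x)$ be the $\nu$-density of $Y$ given $X=x$ and $A=1$. The density of interest is
\[
p(y)=\int\eta(y\mid x)f(x)\,dx .
\]
Under consistency, positivity and no unmeasured confounding, this is the density of the potential outcome $Y^1$. The other arm is handled by relabeling.

Write $\|v\|_{C^t}$ for the H\"older norm. It is the maximum of the sup norms of the derivatives of order less than $t$ and the H\"older constants, with exponent $t-\lceil t\rceil+1$, of those of order $\lceil t\rceil-1$. Fix $\alpha,\beta>0$ and $C_0\ge3$, and let $\zeta=\max(\alpha,\beta)$. The model $\cP$ consists of all distributions satisfying the following.

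\begin{assumption}[Propensity score] $\pi\ge1/C_0$ and $\|\pi\|_{C^\alpha}\le C_0$.\end{assumption}
\begin{assumption}[Outcome density]\label{as:out} $\|\eta(y\mid\cdot)\|_{C^\beta}\le C_0$ for every $y$.\end{assumption}
\begin{assumption}[Design]\label{as:des} $f_1\ge1/C_0$ and $\|f_1\|_{C^\zeta}\le C_0$.\end{assumption}

\begin{remark}
All of these functions are unknown, and no smoothness in $y$ is assumed. When $\alpha\ge\beta$, Assumption \ref{as:des} amounts to $f$ being bounded below and $\alpha$-smooth. Design conditions are standard in higher-order theory \citep{r08,r17}, and rough designs can change minimax rates \citep{hl}. Our lower bounds hold even when $f_1$ is known.
\end{remark}

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\nu)$ for functions of $y$ and to $L_2(dx)$ for functions of $x$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $(\alpha,\beta,d,C_0)$. We often use that $r_n$ is increasing and $r_n(2k)\lesssim r_n(k)$.

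\section{Target Parameters}\label{sec:target}

\subsection{Aggregation}

Let $g_1,\dots,g_K$ be densities bounded by $C_0$. We treat them as fixed, as is appropriate when they were fitted on a separate sample. For a set of weights $\Lambda\subset\R^K$, the optimal rate of aggregation in the sense of \citep{tsy03} is
\[
\cR(\Lambda)=\sup_{g_1,\dots,g_K}\ \inf_{\hat p}\ \sup_{\Pb\in\cP}\Big\{\E\|\hat p-p\|^2-\min_{\lambda\in\Lambda}\Big\|\sum_j\lambda_jg_j-p\Big\|^2\Big\}.
\]
The oracle risk has coefficient one, so the criterion remains meaningful when every candidate is wrong. We write $\cR_{\rm lin}$, $\cR_{\rm conv}$ and $\cR_{\rm ms}$ when $\Lambda$ is $\R^K$, the simplex, and the vertices of the simplex. We write $\cR_{\rm sel}$ for the version of $\cR_{\rm ms}$ in which $\hat p$ must itself be a candidate.

As a benchmark, consider the linear aggregate of \citep{kbw}. For an orthonormal basis $b$ of the span of the candidates, it is $\hat p=\hat\theta^\T b$, where
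\[
\hat\theta=\frac1n\sum_i\Big[\frac{A_i}{\hat\pi(X_i)}\{b(Y_i)-\hat\mu(X_i)\}+\hat\mu(X_i)\Big],\qquad\hat\mu(x)=\int b(y)\hat\eta(y\mid x)\,d\nu(y).
\]

\begin{proposition}\label{prop:first}
Suppose $\hat\pi$ and $\hat\eta$ come from an independent sample, and $1/\hat\pi$ and $\hat\eta$ are bounded by $C_0$. Let $\delta_\pi^2=\int(\hat\pi-\pi)^2f\,dx$ and $\delta_\eta^2=\iint(\hat\eta-\eta)^2f\,d\nu\,dx$. Conditionally on that sample, the excess risk of $\hat p$ over the best linear combination is $\lesssim K/n+\delta_\pi^2\delta_\eta^2$.
\end{proposition}

This elementary bound, similar to those in \citep{lc}, confirms the conjecture of \citep{kbw}: nuisance errors of order $(K/n)^{1/4}$ suffice. Our main concern is the harder question of what is necessary, and what can be achieved when the classical rate is out of reach.

\subsection{Many Counterfactual Means}

For $\varphi\in L_2(\nu)$ let $\theta(\varphi)=\langle\varphi,p\rangle$, the counterfactual mean of $\varphi(Y)$. Since $\|g-p\|^2=\|g\|^2-2\theta(g)+\|p\|^2$, comparing candidates amounts to estimating many such means. Our second target is therefore $\{\theta(\varphi):\varphi\in\Phi\}$, for an arbitrary finite subset $\Phi$ of the unit ball of $L_2(\nu)$, with the largest error as the loss.

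\section{Minimax Theory}\label{sec:theory}

\subsection{Many Counterfactual Means}

The following result underlies all the others.

\begin{theorem}\label{thm:means}
Let $K\ge2$ and $k=\log(eK)\le n$. Then
\[
\sup_{|\Phi|\le K}\ \inf_{\hat\theta}\ \sup_{\Pb\in\cP}\ \E\max_{\varphi\in\Phi}\{\hat\theta(\varphi)-\theta(\varphi)\}^2\asymp r_n(k).
\]
\end{theorem}

If $s\ge d/2$ the rate is the classical $k/n$. Suppose instead that $s<d/2$, so that a single mean cannot be estimated at the root-$n$ rate. For $\alpha\le\beta$, multiplicity inflates the risk by a factor of at least $k^{2s/(d+2s)}$. For $\alpha>\beta$, however,
\begin{equation}\label{eq:free}
r_n(k)\asymp r_n(1)\quad\text{if and only if}\quad k\lesssim n^{\min\{d-2s,\;4(\alpha-\beta)\}/(d+2s)} .
\end{equation}
In this range $K$ can be exponential in a power of $n$, yet the largest of the $K$ errors has the same order as the optimal error for one mean. There is not even a logarithmic penalty.

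\begin{remark}\label{rem:union}
A union bound cannot give \eqref{eq:free}. For $3\le k\le n$ there is a bounded $\varphi$ for which every estimator of $\theta(\varphi)$ has, under some $\Pb\in\cP$, squared error $\gtrsim(k/n^2)^{2s/(d+2s)}$ with probability greater than $e^{-k}$. The errors of different means must therefore be made strongly dependent.
\end{remark}

\subsection{Aggregation}

Next we give the optimal rates of aggregation.

\begin{theorem}\label{thm:agg}
Let $K\ge2$ and $\log(eK)\le n$. Then
\begin{align*}
\cR_{\rm ms}&\asymp r_n\{\log(eK)\}, &
\cR_{\rm conv}&\asymp\max_{1\le m\le K}\min\Big[\frac1m,\ r_n\Big\{m\log\Big(\frac{eK}m\Big)\Big\}\Big],\\
\cR_{\rm sel}&\asymp\sqrt{r_n\{\log(eK)\}}, &
\cR_{\rm lin}&\asymp r_n(K)\quad\text{if }K\le n.
\end{align*}
In particular, for $K\ge n$,
\[
\cR_{\rm conv}\asymp\sqrt{\frac{\log K}n}+n^{-\frac{4s}{d+2s}}+\Big(\frac{\log K}{n^2}\Big)^{\frac{2s}{D+2s}}.
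\]
\end{theorem}

Any rule that returns a single candidate, including minimization of an estimated risk, can at best achieve the square root of the optimal rate. We will see that returning the average of two candidates is enough to close this gap. Comparing the terms of $r_n(K)$ gives the sharp form of the conjecture in \citep{kbw}.

\begin{corollary}\label{cor:lin}
Let $2\le K\le n$. If $s\ge d/2$, then $\cR_{\rm lin}\asymp K/n$. If $s<d/2$, then $\cR_{\rm lin}\asymp K/n$ if and only if
\[
K\gtrsim n^{\max\left\{\frac{d-2s}{d+2s},\ \frac{D-4s}{D-2s}\right\}}.
\]
\end{corollary}

\subsection{General Density Models}

All our lower bounds come from one construction. Call a finite set $\Psi$ of at least two functions \emph{$c_1$-flat} if its members satisfy $|\psi|\le1$ and $\int\psi\,d\nu=0$, and distinct members satisfy $\|\psi-\psi'\|\ge c_1$.

\begin{proposition}\label{prop:flat}
Let $\Psi$ be $c_1$-flat, let $k=\log(e|\Psi|)$ and $t_0\in(0,1]$, and let $p_0$ be a density with $1/2\le p_0\le2$. There are a number $t\in(0,t_0]$ with $t^2\gtrsim\min\{t_0^2,r_n(k)\}$ and a $c_1$-flat set $\Psi'$, equal to $\Psi$ or to $\{\psi_0,-\psi_0\}$ for some $\psi_0\in\Psi$, such that
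\[
\inf_{\hat\psi}\ \max_{\psi\in\Psi'}\ \sup_{\Pb\in\cP:\ p=p_0+t\psi}\Pb(\hat\psi\ne\psi)\ge1/4 .
\]
\end{proposition}

Now let $\cG$ be any totally bounded class of densities, and let $H(\epsilon)$ be one plus the logarithm of its $\epsilon$-covering number in $L_2(\nu)$. Say that $\cG$ has \emph{flat packings} if the following holds for some $c_1>0$ and some $p_0$ as above. For every small $\epsilon$ there is a $c_1$-flat $\Psi$ with $\log|\Psi|\ge c_1H(\epsilon)$ and with $p_0+t\psi\in\cG$ for all $\psi\in\Psi$ and $|t|\le c_1\epsilon$. The usual bump constructions have this form.

\begin{theorem}\label{thm:ent}
For every totally bounded class $\cG$ of densities,
\[
\inf_{\hat p}\ \sup_{\Pb\in\cP:\ p\in\cG}\E\|\hat p-p\|^2\lesssim\inf_{\epsilon>0}\big[\epsilon^2+r_n\{H(\epsilon)\}\big].
\]
If $\cG$ has flat packings, the reverse inequality holds for large $n$, with a constant that also depends on $c_1$.
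\end{theorem}

Under confounding, the classical equation $\epsilon^2\asymp H(\epsilon)/n$ is thus replaced by $\epsilon^2\asymp r_n\{H(\epsilon)\}$. Only $p$ is required to lie in $\cG$. The conditional densities need not share its shape or smoothness.

\section{Estimation}\label{sec:est}

The estimator has three layers. We first build estimators of one mean at a sequence of covariate resolutions. We then share the corrections between consecutive resolutions across different means. Finally we turn the estimated means into an aggregate.

\subsection{One Counterfactual Mean}\label{sec:one}

This layer is a one-step estimator with undersmoothed weights. It draws on higher-order influence functions \citep{r08,r17}, on double cross-fitting \citep{nr,mcc}, and on the truncation of cubic terms in \citep{kp}. What we need beyond those works is the direction-dependent bound in Lemma \ref{lem:one}(c).

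Split the data into $F$ folds with independent Poisson sizes of mean $n'=n/(2F)$, where $F$ is a large enough constant. If the sizes total more than $n$, estimate every mean by zero. Let $\hat\Pb V=\sum_iV(Z_i)/n'$, with the sum over one fold. \emph{In the formulas below, each occurrence of a hatted quantity is computed from fresh folds}, unless we say otherwise. The same allocation of folds is reused for every level $l$ and every $\varphi$.

Fix an integer $J\ge\zeta$, and put $M=8J$ and $J^+=(M+2)J$. For dyadic $h$, let $\cQ_h$ be the partition of $[0,1]^d$ into cubes of side $h$. Let $\Pi_h$, $\Pi_h^+$ and $\Pi_h^*$ be the $L_2(dx)$ projections onto piecewise polynomials on $\cQ_h$ of degree at most $J$, $J^+$ and $2J^+$. For any such projection $\Pi$, with kernel $\Pi(x,x')$, write
\[
\hat\Pi[V](x)=\hat\Pb\{\Pi(x,X)V\}.
\]
Take a dyadic $h_0\in(n^{-1/d}/2,n^{-1/d}]$ and set
\[
h_l=4^{-l}h_0,\qquad\bar h_l=2^{-l}h_0,\qquad\sigma(h)=n^{-1}h^{-d/2},\qquad\sigma_l=\sigma(h_l).
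\]

From one fold compute a pilot histogram estimate $\check f$ of $f_1$, on dyadic cubes of side $\asymp n^{-1/(2d)}$, clipped to $[1/C_0,C_0]$. Define
\begin{gather*}
\hat R=\frac1{\check f}\sum_{j=0}^{M-1}\prod_{i=1}^j\Big(1-\frac{\hat\Pi_{h_0}[A]}{\check f}\Big),\qquad
\hat w=\hat R\,\hat\Pi_{h_0}[1],\qquad
\hat\mu_\varphi=\hat R\,\hat\Pi_{h_0}[A\varphi(Y)],\\
\hat\rho_h=\hat\Pi^+_h[1-A\hat w(X)],\qquad
\hat w_l=\hat w+\hat R\Big\{\hat\rho_{h_l}+\hat\rho_{\bar h_l}-\hat\Pi^+_{\bar h_l}\big[A\hat R(X)\hat\rho_{\bar h_l}(X)\big]\Big\}.
\end{gather*}
Here $\hat R$ estimates $1/f_1$ and $\hat w_l$ estimates $w=1/\pi$. The contribution of a cube $Q\in\cQ_{h_0}$ to the one-step estimator is
\[
T_{l,Q}(\varphi)=\hat\Pb\Big(1_Q(X)\Big[\hat\mu_\varphi(X)+A\hat w_l(X)\{\varphi(Y)-\hat\mu_\varphi(X)\}\Big]\Big),
\]
with the same $\hat\mu_\varphi$ in both places.

To describe its bias, let $q_\varphi(x)=f_1(x)\int\varphi(y)\eta(y\mid x)\,d\nu(y)$, and define the Hilbert seminorms
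\begin{align*}
N_l(v)^2&=\|v-\Pi_{h_l}v\|^2+4^{-l\zeta}\|v-\Pi_{\bar h_l}v\|^2+16^{-l\zeta}\|v-\Pi_{h_0}v\|^2+h_l^{2\zeta}\|\Pi_{h_0}v\|^2,\\
S_l(\varphi)&=N_l(\Pi^*_{h_{l+1}}q_\varphi).
\end{align*}
Roughly, $S_l(\varphi)$ measures how much the regression of $\varphi(Y)$ on $X$ varies at scale $h_l$.

\begin{lemma}\label{lem:one}
Outside an event of probability $\lesssim\exp(-cn^{1/4})$ determined by the pilot, the following hold conditionally on the pilot, whenever $h_l\ge h_0^2$.
\begin{enumerate}
\item[(a)] The variables $T_{l,Q}(\varphi)$ belonging to different cubes are independent, jointly in $l$ and $\varphi$, and $\sum_Q\E T_{l,Q}(\varphi)^2\lesssim\sigma_l^2\|\varphi\|^2$.
\item[(b)] The linear functional $\theta_l(\varphi)=\sum_Q\E T_{l,Q}(\varphi)$ satisfies $|\theta_l(\varphi)-\theta(\varphi)|\lesssim h_l^s\|\varphi\|$.
\item[(c)] If $h_{l+1}\ge h_0^2$, then $\Delta_l=\theta_{l+1}-\theta_l$ satisfies $|\Delta_l(\varphi)|\lesssim h_l^\alpha S_l(\varphi)$. Moreover, $\sum_jS_l(\varphi_j)^2\lesssim h_l^{2\beta}$ for every orthonormal system $(\varphi_j)$.
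\end{enumerate}
\end{lemma}

\subsection{Many Counterfactual Means}

By part (c), functions that are close in $S_l$ need nearly the same correction $\Delta_l$. Also, $S_l^2$ has bounded trace, so $\Phi$ can be covered by few $S_l$-balls however large it is. It is then enough to estimate the correction at the centers. The seminorm is unknown, but $S_l^2$ is on the scale $h_l^{2\beta}$ while $\Delta_l$ is on the scale $h_l^{\alpha+\beta}$, and both are observed with noise $\sigma_l$. When $\alpha>\beta$, the clusters are therefore easier to learn than the corrections. Dependence among many outcomes has also been used to adjust for latent confounders in multiple testing \citep{wzho}. There a factor model is assumed, whereas here the structure follows from Assumption \ref{as:out}.

Let $k=\log(e|\Phi|)$, and let $[z]_a$ denote $z$ clipped to $[-a,a]$. As in robust mean estimation \citep{cat}, clipping will turn second-moment bounds into exponential tail bounds. Fix a level $l$ and a starting value $m_l\ge1$. Let $\mathcal M=\{m_l,2m_l,4m_l,\dots,\bar m\}$, where $\bar m$ is the first term that is at least $k$.

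\begin{enumerate}
\item[\emph{Step 1.}] The quantity $S_l(\varphi)^2$ is a linear combination, with known bounded coefficients, of $\|\Pi q_\varphi\|^2$ for $\Pi\in\{\Pi^*_{h_{l+1}},\Pi_{h_l},\Pi_{\bar h_l},\Pi_{h_0}\}$. Estimate each of these by
\[
\sum_Q\Big[\int_Q\hat\Pi[A\varphi(Y)]\ \hat\Pi[A\varphi(Y)]\,dx\Big]_{\sigma_l/\sqrt k},
\]
summing over the cubes of the partition that defines $\Pi$. This gives an estimate $\hat S_l^2(\varphi-\varphi')$ for all $\varphi,\varphi'\in\Phi$.

\item[\emph{Step 2.}] For $m\in\mathcal M$ with $m<\bar m$, choose a map $\varphi\mapsto\varphi_m$ from $\Phi$ to itself, taking at most $e^m$ values, that minimizes $\max_\varphi\hat S_l^2(\varphi-\varphi_m)$. For $m=\bar m$ use the identity.

\item[\emph{Step 3.}] Using the statistics $T_{l,Q}$ already computed, put $G_{m_l/2}=0$ and
\[
G_m(\varphi)=\sum_Q\big[T_{l+1,Q}(\varphi_m)-T_{l,Q}(\varphi_m)\big]_{\sigma_l/\sqrt m},\qquad m\in\mathcal M.
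\]
With $\operatorname{soft}(z;a)=z-[z]_a$ and a large constant $C_1=C_1(J,d,C_0)$, set
\[
\tilde\Delta_l(\varphi)=\sum_{m\in\mathcal M}\operatorname{soft}\big\{G_m(\varphi)-G_{m/2}(\varphi);\ 4C_1\sigma_l\sqrt m\big\}.
\]
\end{enumerate}

For a final level $L$, the estimator is
\begin{equation}\label{eq:est}
\hat\theta(\varphi)=\Big[\sum_Q[T_{0,Q}(\varphi)]_{\sigma_0/\sqrt k}+\sum_{l=0}^{L-1}\tilde\Delta_l(\varphi)\Big]_{\sqrt{C_0}} .
\end{equation}

\begin{lemma}\label{lem:level}
Under the conditions of Lemma \ref{lem:one}(c),
\[
\E\max_{\varphi\in\Phi}\{\tilde\Delta_l(\varphi)-\Delta_l(\varphi)\}^2\lesssim
\min\Big\{h_l^{2s},\ \sigma_l^2(m_l+k),\ \sigma_l^2m_l+\sigma_lh_l^s+h_l^{2\alpha}\sigma_l\sqrt k\Big\}+\sigma_l^2e^{-2(d+1)m_l}.
\]
\end{lemma}

The last entry in the minimum is the source of the improvement. In it, the multiplicity $k$ is damped by the propensity factor $h_l^{2\alpha}$.

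\begin{theorem}\label{thm:upper}
Let $\Phi$ be any finite subset of the unit ball of $L_2(\nu)$, and let $\mathsf e=\max_{\Phi}|\hat\theta-\theta|$ for the estimator \eqref{eq:est}. The following hold uniformly over $\cP$.
\begin{enumerate}
\item[(i)] If $m_l=1$ and $L$ is the first level with $h_L^{2s}\le r_n(k)$, then $\E\mathsf e^2\lesssim r_n(k)$.
\item[(ii)] If $m_l=l+1$ and $L$ is the last level with $h_L\ge h_0^2$, then $\E\mathsf e^2\lesssim r_n(k)+(n^{-2}\log n)^{2s/(d+2s)}$.
\end{enumerate}
The constants may also depend on $J$.
\end{theorem}

Version (ii) uses only an upper bound $J$ on the smoothness. It adapts to all $\alpha,\beta\le J$, and loses a logarithm only in the middle term of \eqref{eq:rate}. The same logarithm arises in adaptive estimation of a single mean \citep{lmrt}.

\subsection{Aggregation}\label{sec:aggest}

For linear aggregation, let $\Phi$ be a $1/2$-net, of size at most $5^K$, of the unit sphere in the span of the candidates. Choose $\hat p$ in the span to minimize $\max_\Phi|\langle\hat p,\varphi\rangle-\hat\theta(\varphi)|$.

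For model selection aggregation we use midpoints, following an idea from \citep{aud,men}. Let $g$ range over the functions $(g_i+g_{i'})/2$, with $i=i'$ allowed. Let $\Phi$ consist of the nonzero differences $g-g_j$, normalized to have norm one, so that $|\Phi|\le K^3$. Define $\hat\theta(g-g_j)$ by rescaling, with $\hat\theta(0)=0$. Choose $\hat p$ to be the midpoint minimizing
\begin{equation}\label{eq:crit}
\Gamma(g)=\max_j\Big\{\|g\|^2-\|g_j\|^2-2\hat\theta(g-g_j)+\tfrac1{36}\|g-g_j\|^2\Big\}.
\end{equation}
For convex aggregation, apply this rule to the enlarged list of all averages of $m$ candidates, as in Maurey's argument \citep{nem,tsy03}. The value of $m$ is given in Appendix \ref{app:agg}.

\begin{proposition}\label{prop:agg}
On every sample, the excess loss of the linear aggregate is at most $16\mathsf e^2$, and that of the midpoint aggregate is at most $72\mathsf e^2$.
\end{proposition}

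These two rules have no further tuning parameters, so they inherit the adaptivity in Theorem \ref{thm:upper}(ii).

\section{Illustration}\label{sec:ill}

\begin{example}[Asymmetry]
Let $d=20$. For both $(\alpha,\beta)=(4,1)$ and $(\alpha,\beta)=(1,4)$, one mean has minimax squared error $n^{-2/3}$. With nuisance estimates converging at their usual rates, Proposition \ref{prop:first} gives $K/n$ in both cases once $K\gtrsim n^{48/77}$. The optimal rates differ:
\[
r_n(k)\asymp\frac kn+n^{-2/3}\ \text{ for }(4,1),\qquad\qquad r_n(k)\asymp\frac kn+k^{1/3}n^{-2/3}\ \text{ for }(1,4).
\]
The rate $K/n$ is attainable exactly when $K\gtrsim n^{1/3}$ in the first case and $K\gtrsim n^{1/2}$ in the second. Model selection aggregation of $\exp(n^{1/3})$ candidates costs $n^{-2/3}$ in the first case and $n^{-5/9}$ in the second.
\end{example}

\begin{example}[Shape constraints]
If $\cG$ has flat packings and $H(\epsilon)\asymp\epsilon^{-\gamma}$, Theorem \ref{thm:ent} gives the minimax rate
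\[
n^{-\frac2{2+\gamma}}+n^{-\frac{4s}{d+2s}}+n^{-\frac{4s}{D+\gamma s}}.
\]
The classical rate survives confounding exactly when $2s(1+\gamma)\ge d$ and $s(4+\gamma)\ge D$.

Consider densities on $[0,1]$ with values in $[1/3,3]$. The decreasing ones have $\gamma=1$, and the log-concave ones have $\gamma=1/2$. The entropy upper bounds are in \citep[Theorem 2.7.5]{vw} and \citep{gs}. For flat packings, take signed sums of $N$ disjoint smooth mean-zero bumps of width $1/N$, with signs given by the Varshamov--Gilbert bound. Adding $t$ times such a sum to $3/2-y$ preserves monotonicity when $|t|\le c/N$. Adding it to $5/6+y(1-y)$ preserves concavity, and hence log-concavity, when $|t|\le c/N^2$. This gives the exact nuisance smoothness needed for the usual rates $n^{-2/3}$ and $n^{-4/5}$.
\end{example}

\section{Discussion}

We have found the optimal rates for selecting and combining counterfactual density models under H\"older nuisance assumptions. For one mean, smoothness of the propensity score and smoothness of the outcome model are interchangeable. When many models are compared they are not, and smoothness of the propensity score is the more valuable of the two.

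Several questions remain. Our procedures are designed to establish rates: Step 2 and the linear and convex aggregates involve exhaustive searches, and practical versions would be useful. We have not determined the weakest design smoothness under which \eqref{eq:rate} holds. For classes without flat packings, Theorem \ref{thm:ent} gives only an upper bound. It would also be of interest to treat the other divergences considered in \citep{kbw}, and continuous treatments.

\appendix
\section{Appendix: Proofs}

For $\|\varphi\|\le1$ we have $|\theta(\varphi)|\le\|p\|\le\sqrt{C_0}$. So the final clipping in \eqref{eq:est} can only reduce the error, and it makes the error bounded. In the upper bounds we may therefore assume that $n$ is large and ignore events of probability $O(1/n)$. In particular, the fold sizes exceed $n$ in total with exponentially small probability, so we treat the folds as independent Poisson processes. Then $\hat\Pb V$ has mean $\Pb V$ and variance $\Pb V^2/n'$, and the points in disjoint cubes are independent.

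\subsection{Proof of Lemma \ref{lem:one}}

\emph{Part (a).} Given the pilot, $T_{l,Q}$ depends only on points with $X\in Q$, which gives independence.

A projection kernel of mesh $h$ is $O(h^{-d})$ and vanishes unless its arguments lie in the same cube. Suppose $V$ is a possibly random function, independent of the fold, with $\sup_x\E(V^2\mid X=x)\le a$. Bounding the conditional mean by Cauchy--Schwarz and adding the conditional variance gives, for $h\le h_0$,
\begin{equation}\label{eq:mom}
\sup_x\E\,\hat\Pi[V](x)^2\lesssim a\{1+(nh^d)^{-1}\}\lesssim a(h_0/h)^d .
\end{equation}
Second moments of independent factors multiply. Hence, uniformly in $x$, the second moments of $\hat R$ and $\hat w$ are $\lesssim1$, that of $\hat\mu_\varphi$ is $\lesssim\|\varphi\|^2$, and that of $\hat\rho_h$ is $\lesssim(h_0/h)^d$. It follows that
\[
\E\hat w_l(x)^2\lesssim(h_0/h_l)^d+(h_0/\bar h_l)^{2d}=2(h_0/h_l)^d.
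\]
Let $V$ be the square bracket in the definition of $T_{l,Q}$. Since $\hat w_l$ and $\hat\mu_\varphi$ are independent,
\[
\E T_{l,Q}^2\le\{\Pb(X\in Q)+1/n'\}\,\E\Pb(1_QV^2)\lesssim h_0^{2d}(h_0/h_l)^d\|\varphi\|^2.
\]
Summing over the $h_0^{-d}\asymp n$ cubes proves (a). The constant depends only on $(J,d,C_0)$.

\medskip\noindent\emph{The pilot.} Each pilot cube contains a Poisson number of treated points with mean $\asymp n^{1/2}$. Except with probability $\lesssim\exp(-cn^{1/4})$, all these counts have relative error at most $n^{-1/8}$. On that event,
\[
\|\check f-f_1\|_\infty\lesssim n^{-c_0},\qquad c_0=\min\{1/8,\ \min(\zeta,1)/(2d)\}.
\]
We condition on such a pilot from now on. Note that $Mc_0\ge\zeta/d$.

\medskip\noindent\emph{The mean weights.} Write $\Pi_0=\Pi_{h_0}$. Let $|v|_t$ be the largest $C^t$ norm of the restriction of $v$ to a cube of $\cQ_{h_0}$, after rescaling that cube to unit size. These norms are submultiplicative and increasing in $t$, up to constants. For $t\le\zeta$ and $h\le h_0$, Taylor's theorem and the equivalence of norms on polynomials give
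\begin{equation}\label{eq:approx}
|\Pi_0v|_t\lesssim\|v\|_\infty,\qquad|v-\Pi_0v|_t\lesssim h_0^t\|v\|_{C^t},\qquad\|v-\Pi_hv\|_\infty\lesssim(h/h_0)^t|v|_t .
\end{equation}
The last bound also holds for $\Pi_h^+$.

The pilot is constant on each cube of $\cQ_{h_0}$. So $R=\E\hat R=\check f^{-1}\sum_{j<M}(1-\Pi_0f_1/\check f)^j$ is a piecewise polynomial of degree at most $(M-1)J$, with $|R|_\zeta\lesssim1$. Define
\begin{align*}
u&=1-f_1R=(1-\Pi_0f_1/\check f)^M-(f_1-\Pi_0f_1)R,\\
\rho&=f-f_1\E\hat w=(f-\Pi_0f)+u\,\Pi_0f .
\end{align*}
We have $|1-\Pi_0f_1/\check f|_\zeta\lesssim n^{-c_0}$, and $f=f_1/\pi$ has bounded $C^\alpha$ norm. Thus \eqref{eq:approx} gives
\begin{equation}\label{eq:urho}
|u|_\zeta\lesssim h_0^\zeta,\qquad|\rho|_\alpha\lesssim h_0^\alpha .
\end{equation}

Abbreviate $h=h_l$ and $\bar h=\bar h_l$. By independence of the folds,
\[
w_l:=\E\hat w_l=\E\hat w+R\{\Pi_h^+\rho+\Pi_{\bar h}^+(u\,\Pi^+_{\bar h}\rho)\}.
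\]
Since $w-\E\hat w=\rho/f_1$ and $1/f_1=R+uR+u^2/f_1$, we obtain
\begin{equation}\label{eq:werr}
w-w_l=R(\rho-\Pi_h^+\rho)+R\omega+u^2\rho/f_1,\qquad\omega=u\rho-\Pi^+_{\bar h}(u\,\Pi^+_{\bar h}\rho).
\end{equation}

For $v\in L_2(dx)$ put
\[
\tilde v=v-f_1R\,\Pi_0v=(v-\Pi_0v)+u\,\Pi_0v,\qquad B_l(v)=\langle w-w_l,\tilde v\rangle.
\]
Using $\theta(\varphi)=\langle w,q_\varphi\rangle$, $f=wf_1$ and $\E\hat\mu_\varphi=R\,\Pi_0q_\varphi$, we get the doubly robust identity
\[
\theta(\varphi)-\theta_l(\varphi)=B_l(q_\varphi).
\]

\medskip\noindent\emph{The bias bound.} We claim that
\begin{equation}\label{eq:bias}
|B_l(v)|\lesssim h^\alpha N_l(v)\quad\text{for all }v\in L_2(dx).
\end{equation}
For dyadic $a\le h_0$ set
\[
E_a=\|v-\Pi_av\|+a^\zeta\|\Pi_0v\|,\qquad\tilde v_a=(\Pi_a-\Pi_0)v+(\Pi_au)\,\Pi_0v.
\]
Then $\tilde v_a$ has degree at most $2J$ on $\cQ_a$. By \eqref{eq:approx} and \eqref{eq:urho}, $\|\tilde v-\tilde v_a\|\lesssim E_a$ and $\|\tilde v\|+\|\tilde v_a\|\lesssim E_{h_0}$. We treat the three terms of \eqref{eq:werr} in turn.

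For the first, $R\tilde v_h$ lies in the range of $\Pi_h^+$, so
\[
|\langle\rho-\Pi_h^+\rho,R\tilde v\rangle|=|\langle\rho-\Pi_h^+\rho,R(\tilde v-\tilde v_h)\rangle|\lesssim h^\alpha E_h .
\]

For the second, $\omega=(u\rho-\Pi^+_{\bar h}(u\rho))+\Pi^+_{\bar h}\{u(\rho-\Pi^+_{\bar h}\rho)\}$ has norm $\lesssim h_0^\zeta\bar h^\alpha$. Hence $|\langle\omega,R(\tilde v-\tilde v_{\bar h})\rangle|\lesssim h_0^\zeta\bar h^\alpha E_{\bar h}$. Both $R\tilde v_{\bar h}$ and $(\Pi_{\bar h}u)R\tilde v_{\bar h}$ lie in the range of $\Pi^+_{\bar h}$, so
\[
|\langle\omega,R\tilde v_{\bar h}\rangle|=|\langle\rho-\Pi^+_{\bar h}\rho,\ (u-\Pi_{\bar h}u)R\tilde v_{\bar h}\rangle|\lesssim\bar h^{\alpha+\zeta}E_{h_0}.
\]

The third term contributes $\lesssim h_0^{2\zeta+\alpha}E_{h_0}$.

Let $\kappa=2^{-l}$, so that $\bar h=\kappa h_0$ and $h=\kappa^2h_0$. The condition $h\ge h_0^2$ says that $h_0\le\kappa^2$. Together with $\alpha\le\zeta$, it yields
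\[
h_0^\zeta\bar h^\alpha\le h^\alpha\kappa^\zeta,\qquad\bar h^{\alpha+\zeta}\le h^\alpha\kappa^{2\zeta},\qquad h_0^{2\zeta+\alpha}\le h^\alpha\kappa^{2\zeta}.
\]
Therefore $|B_l(v)|\lesssim h^\alpha(E_h+\kappa^\zeta E_{\bar h}+\kappa^{2\zeta}E_{h_0})\lesssim h^\alpha N_l(v)$, which is \eqref{eq:bias}.

\medskip\noindent\emph{Parts (b) and (c).} Since $\beta\le\zeta$, we have $N_l(v)\lesssim h_l^\beta\|v\|_{C^\beta}$. For orthonormal $(\varphi_j)$, Bessel's inequality in $y$ gives
\begin{equation}\label{eq:trace}
\sum_jN_l(q_{\varphi_j})^2\le\int N_l\{f_1\eta(y\mid\cdot)\}^2\,d\nu(y)\lesssim h_l^{2\beta}.
\end{equation}
With \eqref{eq:bias}, this proves (b).

Next, $w_{l+1}-w_l$ is a piecewise polynomial of degree at most $2J^+$ on $\cQ_{h_{l+1}}$. So
\[
B_l(v)-B_{l+1}(v)=\langle w_{l+1}-w_l,\ v-f_1R\,\Pi_0v\rangle
\]
is unchanged when $v$ is replaced by $\Pi^*_{h_{l+1}}v$. Apply \eqref{eq:bias} at levels $l$ and $l+1$ to $\Pi^*_{h_{l+1}}q_\varphi$, and use $N_{l+1}\le N_l$. This gives $|\Delta_l(\varphi)|\lesssim h_l^\alpha S_l(\varphi)$. Finally, the ranges of the projections are nested, so $S_l(\varphi)\le N_l(q_\varphi)$. The rest of (c) follows from \eqref{eq:trace}. \qed

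\subsection{Proof of Lemma \ref{lem:level}}

Write $h=h_l$, $\sigma=\sigma_l$, $S=S_l$ and $\Delta=\Delta_l$.

\medskip\noindent\emph{Clipped sums.} Let $V_i$ be independent with $\sum_i\E V_i^2\le C\sigma^2$, and let $m\ge1$. Clipping each term at $\sigma/\sqrt m$ changes the mean of the sum by at most $C\sigma\sqrt m$. Bernstein's inequality then gives a constant $C'=C'(C)$ with
\begin{equation}\label{eq:clip}
\Pb\Big\{\Big|\sum_i[V_i]_{\sigma/\sqrt m}-\sum_i\E V_i\Big|>C'z\sigma\sqrt m\Big\}\le2e^{-mz},\qquad z\ge1 .
\end{equation}

\medskip\noindent\emph{The clusters.} Consider Step 1 for a function of norm at most 2. By \eqref{eq:mom} and Cauchy--Schwarz, each integral has second moment $\lesssim h_0^{2d}$. There are at most $h_{l+1}^{-d}$ integrals, they are independent, and their means sum to $\|\Pi q_\varphi\|^2$. So \eqref{eq:clip} applies with $m=k$. A union bound over at most $e^{2k}$ pairs shows that
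\[
\xi=\max_{\varphi,\varphi'\in\Phi}|\hat S^2_l(\varphi-\varphi')-S(\varphi-\varphi')^2|\quad\text{satisfies}\quad\E\xi\lesssim\sigma\sqrt k .
\]

On the span of $\Phi$, write $S(\varphi)^2=\langle\varphi,\Sigma\varphi\rangle$. By Lemma \ref{lem:one}(c), $\operatorname{tr}\Sigma\lesssim h^{2\beta}$. For a standard Gaussian vector $\mathsf z$, the process $\langle\Sigma^{1/2}\mathsf z,\varphi\rangle$ has canonical metric $S$, and its expected supremum over $\Phi$ is at most $\sqrt{\operatorname{tr}\Sigma}$. Sudakov's inequality \citep[Theorem 3.18]{lt} states that this expectation is $\gtrsim a\sqrt{\log N}$ whenever there are $N$ points at mutual distance at least $a$. Hence, for $a^2=Ch^{2\beta}/m$ with $C$ large, a maximal $a$-separated subset of $\Phi$ has at most $e^m$ points. It is also an $a$-net, so the map chosen in Step 2 satisfies
\[
\max_\varphi S(\varphi-\varphi_m)^2\le Ch^{2\beta}/m+2\xi.
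\]
Let $b_m=\max_\varphi|\Delta(\varphi)-\Delta(\varphi_m)|$. Lemma \ref{lem:one}(c) gives $\max_\Phi|\Delta|\lesssim h^s$ and
\begin{equation}\label{eq:bm}
b_m^2\lesssim\min\{h^{2s},\ h^{2s}/m+h^{2\alpha}\xi\},\qquad b_{\bar m}=0 .
\end{equation}

\medskip\noindent\emph{The corrections.} Define
\[
U_m=\Big\{\max_\varphi|G_m(\varphi)-\Delta(\varphi_m)|-C_1\sigma\sqrt m\Big\}_+,\qquad U=\sum_{m\in\mathcal M}U_m.
\]
Each map $\varphi\mapsto\varphi_m$ takes at most $e^m$ values and is independent of the statistics used in Step 3. Apply Lemma \ref{lem:one}(a) and \eqref{eq:clip}, take $C_1=(2d+3)C'$, and integrate the union bound. This gives $\E U_m^2\lesssim\sigma^2e^{-2(d+1)m}$, and so $\E U^2\lesssim\sigma^2e^{-2(d+1)m_l}$.

Let $m^\circ$ be the smallest element of $\mathcal M$ such that $b_m\le C_1\sigma\sqrt m$ for all $m\ge m^\circ$ in $\mathcal M$. It exists because $b_{\bar m}=0$. For $m\ge m^\circ$ we have $|G_m-\Delta|\le2C_1\sigma\sqrt m+U_m$ on $\Phi$. So the terms of $\tilde\Delta_l$ with $m>m^\circ$ total at most $2U$ in absolute value. The other terms telescope to $G_{m^\circ}$, up to the sum of their thresholds. Therefore
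\begin{equation}\label{eq:path}
\max_\Phi|\tilde\Delta_l-\Delta|\lesssim\sigma\sqrt{m^\circ}+U .
\end{equation}

Suppose $m^\circ>m_l$. Then $m=m^\circ/2$ satisfies $m<k$ and $\sigma^2m\lesssim b_m^2$. By \eqref{eq:bm},
\[
\sigma^2m^\circ\lesssim\min\{h^{2s},\ \sigma^2k,\ \sigma h^s+h^{2\alpha}\xi\}.
\]
Suppose instead $m^\circ=m_l$. Then the first term of $\tilde\Delta_l$ is at most $|\Delta|+U$ in absolute value. So the error is $\lesssim h^s+U$, as well as $\lesssim\sigma\sqrt{m_l}+U$ by \eqref{eq:path}. Combining the two cases and taking expectations proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Let $\epsilon^2$ be the claimed bound in the relevant case, and put $h_*=\epsilon^{1/s}$. In case (i), either $L=0$ or $h_L>h_*/4\ge n^{-2/(d+2s)}/4$, so $h_L\ge h_0^2$ for large $n$. Thus the lemmas apply in both cases, and $h_L\lesssim h_*$.

Write $\theta=\theta_0+\sum_{l<L}\Delta_l+(\theta-\theta_L)$. The last term is $\lesssim\epsilon$ on $\Phi$, by Lemma \ref{lem:one}(b). By \eqref{eq:clip} and a union bound, the first sum in \eqref{eq:est} estimates $\theta_0$ with expected maximal squared error $\lesssim\sigma_0^2k\asymp k/n$. By Minkowski's inequality, it remains to show that the square roots of the bounds in Lemma \ref{lem:level} sum to $O(\epsilon)$.

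In case (i) the exponential term is at most $\sigma_l^2m_l$, which is treated below. In case (ii) it is $\lesssim4^{-l}/n$, which is summable as required. Levels $l<L$ with $h_l\le h_*$ occur only in case (ii), and for these $\sum_lh_l^s\lesssim\epsilon$.

Now consider levels with $h_l>h_*$. If there are any, then $n^{-1/2}\le\epsilon<n^{-s/d}$, so $a=d/2-s$ is positive. The definition of $\epsilon$ gives
\[
\sigma(h_*)\le\epsilon,\qquad m_l\,\sigma(h_*)^2\lesssim\epsilon^2,\qquad k\,\sigma(h_*)^2\le h_*^{D-d},\qquad k/n\le\epsilon^2.
\]
In particular $\sigma_l^2m_l\lesssim\epsilon^2(h_*/h_l)^d$.

If $\alpha\le\beta$, then $D-d=2s$, and so $\sigma_l^2k\le\epsilon^2(h_*/h_l)^d$.

If $\alpha>\beta$, then $D-d=4\beta$. We have $\sigma_lh_l^s\le\epsilon^2(h_*/h_l)^a$. The remaining term $h^{2\alpha}\sigma(h)\sqrt k$ is a monomial in $h$. At $h=h_*$ it is at most $h_*^{2\alpha+2\beta}=\epsilon^2$. The inequality $\sigma(h_*)\le\epsilon$ is equivalent to $1/n\le\epsilon^2h_*^a$, so at $h=1$ the monomial equals $\sqrt k/n\le\epsilon^2h_*^{a/2}$. Hence it is at most $\epsilon^2(h_*/h)^{a/2}$ throughout $[h_*,1]$.

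In either case the sum is geometric and of order $\epsilon$. \qed

\subsection{Proof of Proposition \ref{prop:flat}}

We use a random-sign construction of the type in \citep{bm,r09}. Let $\Pb_0$ make $X$, $A$ and $Y$ independent, with $X$ uniform, $A$ Bernoulli$(1/2)$ and $Y\sim p_0$. Fix a smooth nonzero function $B$, compactly supported in $(0,1)^d$, with $|B|\le1$ and $\int B=0$.

Let $1/h$ be an integer with $nh^d\le1$. On each of the $h^{-d}$ cubes of side $h$, place a rescaled copy of $B$ multiplied by an independent random sign. Call the resulting function $\Omega(x)$. For $\delta_\pi=ch^\alpha$ and $0<\delta_\eta\le ch^\beta$, consider the law with $\Pb_0$-density
\[
1+\Omega(x)\tau_\psi(a,y),\qquad\tau_\psi(a,y)=2\delta_\pi(1-a)+\delta_\eta\,a\,\psi(y)/p_0(y).
\]
Under this law,
\[
f_1=\tfrac12,\quad f=1+\delta_\pi\Omega,\quad\pi=\frac1{2f},\quad\eta=p_0+\delta_\eta\Omega\psi,\quad p=p_0+t\psi,\quad t=\delta_\pi\delta_\eta\|B\|^2.
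\]
For small $c$ it belongs to $\cP$ for every choice of signs, and $|\tau_\psi|\le1/2$. Let $\bar\Pb_\psi$ be the law of the sample, averaged over the signs. We claim that
\begin{equation}\label{eq:kl}
\mathrm{KL}(\bar\Pb_\psi,\bar\Pb_{\psi'})\lesssim n^2h^d\,\delta_\eta^2\big(\delta_\pi^2+\delta_\eta^2\|\psi+\psi'\|^2\big).
\end{equation}

The cube labels of the observations are uniform under every law considered. Given the labels, the data in different cubes are independent. Take a cube containing $N$ points. Let $\tau$ and $\tau'$ be $\tau_\psi$ and $\tau_{\psi'}$ multiplied by the bump on that cube, with norms taken under $\Pb_0$ conditioned on the cube. Both have mean zero. The mixture likelihood ratio is
\[
\tfrac12\prod_{i=1}^N\{1+\tau(Z_i)\}+\tfrac12\prod_{i=1}^N\{1-\tau(Z_i)\}=\sum_{|I|\text{ even}}\ \prod_{i\in I}\tau(Z_i).
\]
It is at least $2^{-N}$, and terms with different index sets $I$ are orthogonal. The identity
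\[
2(\tau^{\otimes2}-\tau'^{\otimes2})=(\tau-\tau')\otimes(\tau+\tau')+(\tau+\tau')\otimes(\tau-\tau')
\]
and telescoping give $\|\tau^{\otimes j}-\tau'^{\otimes j}\|\le(j/2)\|\tau-\tau'\|\|\tau+\tau'\|$ for even $j$. So the $\chi^2$ divergence within the cube is at most
\[
4^NN(N-1)\|\tau-\tau'\|^2\|\tau+\tau'\|^2.
\]
Since $N$ is binomial,
\[
\E\{4^NN(N-1)\}=16n(n-1)h^{2d}(1+3h^d)^{n-2}\lesssim n^2h^{2d}.
\]
Bounding KL by $\chi^2$ and summing over the cubes proves \eqref{eq:kl}.

Now suppose all pairwise KL divergences among the hypotheses indexed by $\Psi'$ are at most $\log(e|\Psi'|)/20$. Then the worst-case error probability is at least $1/4$. This follows from Pinsker's inequality when $|\Psi'|=2$ and from Fano's inequality otherwise \citep[Chapter 2]{tsy09}. For small $c$, each of the following choices meets this condition.

\begin{enumerate}
\item Take $\Psi'=\Psi$ with no confounding: $f=1$, $\pi=1/2$ and $\eta=p_0+t\psi$, where $t=\min\{t_0,1/4,c\sqrt{k/n}\}$. The divergences are $\lesssim nt^2$.

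\item If $(k/n^2)^{d/D}\le1/n$, take $\Psi'=\Psi$, and let $h$ be $(k/n^2)^{1/D}$ rounded down to the reciprocal of an integer. By \eqref{eq:kl}, the divergences are $\lesssim c^4n^2h^D\le c^4k$.

\item If $s\le d/2$, take $\Psi'=\{\psi_0,-\psi_0\}$ with $\|\psi_0\|\ge c_1/2$, and let $h$ be $n^{-2/(d+2s)}$ rounded in the same way. The divergence is $\lesssim c^4n^2h^{d+2s}\le c^4$.
\end{enumerate}

In the last two cases, choose $\delta_\eta$ so that $t=\min\{t_0,c^2h^s\|B\|^2\}$. The three choices then account for the three terms of $r_n(k)$.

It remains to check that a choice is unavailable only when it is not needed. If $k>n$, the first choice already gives $t\gtrsim t_0$. Let $k\le n$. If the condition in the second choice fails, then $h=(k/n^2)^{1/D}$ satisfies $h^{2s}\le h^{D-d}<k/n$. If the condition in the third fails, then $n^{-4s/(d+2s)}\le1/n$. \qed

\medskip
To obtain Remark \ref{rem:union}, take $p_0=1$ and let $\varphi=\psi_0$ be a mean-zero function with values $\pm1$. Use the pair $\pm\psi_0$ with $h$ equal to $(k/n^2)^{1/(d+2s)}$ rounded down. If this value exceeds $n^{-1/d}$, then $h^{2s}<k/n$, and we use the unconfounded pair instead. In either case the divergence is at most $k/2$ for small $c$. So every test errs with probability at least $e^{-k/2}/4>e^{-k}$ \citep[Theorem 2.2]{tsy09}.

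\subsection{Proof of Propositions \ref{prop:first} and \ref{prop:agg}}

In Proposition \ref{prop:first}, the excess loss is the squared Euclidean error of $\hat\theta$. Its total variance is $\lesssim K/n$, because $\E\{A|b(Y)|^2\}\le C_0K$ and $|\hat\mu|\le C_0$. Its bias is the vector of coefficients of the function $y\mapsto\int(\pi/\hat\pi-1)(\eta-\hat\eta)f\,dx$. By Bessel's inequality and Cauchy--Schwarz, this vector has norm at most $C_0\delta_\pi\delta_\eta$.

For the linear aggregate in Proposition \ref{prop:agg}, let $g^*$ be the projection of $p$ on the span. It has criterion value $\mathsf e$. Hence $\|\hat p-g^*\|\le2\max_\Phi|\langle\hat p-g^*,\varphi\rangle|\le4\mathsf e$, and the excess loss equals $\|\hat p-g^*\|^2$.

For the midpoint aggregate, put $\cL(g)=\|g-p\|^2$ and let $g^*$ be the best candidate. In \eqref{eq:crit}, the error in estimating $\cL(g)-\cL(g_j)$ is at most $2\mathsf e\|g-g_j\|\le\|g-g_j\|^2/36+36\mathsf e^2$. So for every midpoint $g$,
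\[
\cL(\hat p)-\cL(g^*)\le\Gamma(\hat p)+36\mathsf e^2\le\max_j\big\{\cL(g)-\cL(g_j)+\tfrac1{18}\|g-g_j\|^2\big\}+72\mathsf e^2 .
\]
We exhibit a $g$ for which the maximum is nonpositive. Among candidates with $\cL(g_j)-\cL(g^*)\le\|g_j-g^*\|^2/4$, let $g^\circ$ be the farthest from $g^*$, at distance $a$. Put $g=(g^*+g^\circ)/2$. The parallelogram law gives $\cL(g)\le\cL(g^*)-a^2/8$. For a candidate $g_j$ at distance $a_j$ from $g^*$, we have $\|g-g_j\|^2/18\le\max(a,a_j)^2/8$. If $a_j\le a$, use $\cL(g_j)\ge\cL(g^*)$. If $a_j>a$, use $\cL(g_j)>\cL(g^*)+a_j^2/4$. In both cases the term is nonpositive. \qed

\subsection{Proof of Theorems \ref{thm:means} and \ref{thm:agg} and Corollary \ref{cor:lin}}\label{app:agg}

\emph{Upper bounds.} Theorem \ref{thm:upper}(i), with $J=\lceil\zeta\rceil$, gives the upper bound in Theorem \ref{thm:means}. With Proposition \ref{prop:agg}, it gives those for $\cR_{\rm lin}$ and $\cR_{\rm ms}$. For $\cR_{\rm sel}$, take $\Phi=\{g_j/\sqrt{C_0}\}$ and minimize the estimate of $\|g_j\|^2-2\theta(g_j)$. The excess loss is at most $4\sqrt{C_0}\,\mathsf e$.

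For $\cR_{\rm conv}$, let $k(m)=m\log(eK/m)$. If $r_n(K)\le1/K$, the linear aggregate attains the term $m=K$ of the claimed rate. Otherwise let $m$ be the first integer with $r_n\{k(m)\}>1/m$, so that the claimed rate is at least $1/m$. We also have $r_n\{k(m)\}\lesssim1/m$. For $m=1$ this holds because $k(1)\le n$, and for $m\ge2$ because $k(m)\le2k(m-1)$.

Given a convex combination $g$, draw $m$ candidates independently according to its weights. Their average has expected loss at most $\|g-p\|^2+C_0/m$. The number of such averages is at most $\binom{K+m-1}m\le e^{2k(m)}$. The midpoint aggregate over them therefore has excess risk $\lesssim1/m$.

\medskip\noindent\emph{Lower bounds.} We apply Proposition \ref{prop:flat} with $p_0=1$, repeating candidates if fewer than $K$ are needed. Any estimator of $p$ yields a test by rounding to the nearest hypothesis. So if the oracle class contains $1+t\Psi'$, the excess risk is $\gtrsim c_1^2t^2$.

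Partition the outcome space into $N$ sets of equal measure. Let $\chi_i$ equal $1$ on one half of the $i$th set, $-1$ on the other half, and $0$ elsewhere. For $W\in[-1,1]^N$ put $\psi_W=\sum_iW_i\chi_i$. By the Varshamov--Gilbert bound \citep[Lemma 2.9]{tsy09}, there are at least $\max(2,2^{N/8})$ sign vectors whose functions $\psi_W$ are at mutual squared distance at least $1/2$.

First let $\Psi$ consist of exactly $K$ such functions, with $N$ large enough, and take $t_0=1$. Then $t^2\gtrsim r_n\{\log(eK)\}$. Members of $\Psi'$ have norm one, and distinct members have inner product at most $3/4$.
\begin{itemize}
\item For Theorem \ref{thm:means}, take $\Phi=\Psi'$. If $p=1+t\psi$, then $\theta(\psi)=t$ and all other means are at most $3t/4$. A maximal error below $t/8$ would identify $\psi$.
\item For $\cR_{\rm ms}$, take the candidates $1+t\psi$, $\psi\in\Psi'$.
\item For $\cR_{\rm sel}$, take the candidates $1+\psi/2$, $\psi\in\Psi'$. If $p=1+t\psi$, choosing $\psi'\ne\psi$ has excess loss $t(1-\langle\psi,\psi'\rangle)\ge t/4$.
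\end{itemize}

For $\cR_{\rm lin}$, take $N=K-1$ and the candidates $1$ and $1+\chi_i/2$. Their span contains every $1+t\psi_W$, and the Varshamov--Gilbert set has $\log(e|\Psi|)\gtrsim K$.

For $\cR_{\rm conv}$, fix $m\le K$. Let $m'$ be the largest power of two not exceeding $\min(m,K/2)$, and put $\ell=\lfloor\log_2(K/m')\rfloor\ge1$. Then $N=m'\ell\gtrsim k(m)$. Identify $\R^N$ with the $m'\times\ell$ matrices. Let $\mathsf H$ be an $m'\times m'$ Hadamard matrix with columns $\mathsf H_i$. Take the $m'2^\ell\le K$ candidates
\[
1+\tfrac12\psi_{\mathsf H_iu^\T},\qquad i\le m',\quad u\in\{-1,1\}^\ell.
\]
Let $\mathcal W$ be the set of matrices $W$ such that all entries of $W$ and of $\mathsf H^\T W/\sqrt{m'}$ lie in $[-1,1]$. For $W\in\mathcal W$,
\[
\frac W{\sqrt{m'}}=\frac1{m'}\sum_i\mathsf H_i\,\frac{\mathsf H_i^\T W}{\sqrt{m'}}
\]
is a convex combination of the matrices $\mathsf H_iu^\T$. Since $\mathcal W$ is symmetric, the convex hull of the candidates contains $1+t\psi_W$ for all $|t|\le t_0=1/(2\sqrt{m'})$.

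It remains to find a large separated subset of $\mathcal W$. \v{S}id\'ak's inequality \citep{sid} states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $\mathcal W$ has standard Gaussian measure at least $0.68^{2N}$. Bounding the Gaussian density by its maximum, any Euclidean ball of radius $\sqrt N/10$ has measure at most $(\sqrt e/10)^N$. A maximal $\sqrt N/10$-separated subset of $\mathcal W$ therefore has at least $(4.6/\sqrt e)^N\ge e^N$ elements. The corresponding functions $\psi_W$ form a $1/10$-flat set. Proposition \ref{prop:flat} gives $\cR_{\rm conv}\gtrsim\min[1/m,r_n\{k(m)\}]$, as required.

\medskip\noindent\emph{Explicit forms.} Let $K\ge n$. Values $m>\sqrt n$ contribute at most $n^{-1/2}$ to the maximum defining the convex rate. For $m\le\sqrt n$ we have $k(m)\asymp m\log K$. Balancing $1/m$ against each term of $r_n(m\log K)$ gives the displayed formula.

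For Corollary \ref{cor:lin}, the second term of $r_n(K)$ is $\lesssim K/n$ exactly when $K\gtrsim n^{(d-2s)/(d+2s)}$. The third is $\lesssim K/n$ exactly when $K^{D-2s}\gtrsim n^{D-4s}$, and $D-2s>0$ if $s<d/2$. If $s\ge d/2$, both exponents in \eqref{eq:rate} are at least $1/2$, so both terms are at most $\sqrt K/n$. \qed

\subsection{Proof of Theorem \ref{thm:ent}}

Apply the midpoint aggregate to a minimal $\epsilon$-cover of $\cG$. Neither Proposition \ref{prop:agg} nor Theorem \ref{thm:upper} uses boundedness of the candidates. So for $p\in\cG$ the risk is at most $\epsilon^2+Cr_n\{H(\epsilon)\}$.

For the lower bound, let $I_n$ be the infimum in the statement. Total boundedness implies $I_n\to0$. Take $\epsilon^2=I_n/2$, so that $r_n\{H(\epsilon)\}\ge I_n/2$. Apply Proposition \ref{prop:flat} to the flat set at scale $\epsilon$, with $t_0=c_1\epsilon$. All the hypotheses lie in $\cG$. The minimax risk is therefore at least a constant multiple of $\min[\epsilon^2,r_n\{H(\epsilon)\}]=I_n/2$. \qed

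\end{document}
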